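\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rcal}{R^{\mathrm{cal}}}
\newcommand{\Rsha}{R^{\mathrm{sha}}}
\newcommand{\hh}{\hat{h}}
\newcommand{\htie}{\tilde{h}}
\newcommand{\hg}{\hat{g}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Recalibration Risk Bounds by Leaving One Bin Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform-mass binning (UMB) recalibrates a classifier by averaging labels between empirical quantiles of its scores. Sun, Song and Hero bounded its risk by $\tilde O(B/n+1/B^2)$ for $B$ bins and $n$ observations. Their proof imports two separate results: a covering argument for the bin masses and a conditional density calculation for the bin averages. In this paper, we replace both by one counting argument. A bin is distributed as a gap of a smaller sample, conditioned on the remaining points falling into that gap. The risk bound then follows from the inequalities of Hoeffding and Markov, with the sample-size constant reduced from $2420$ to $5$ and the sharpness term halved. We also give a short proof of their label shift theorem, with better constants. One correction is necessary: their separate bound on the sharpness risk is false in general, because different bins can receive equal values. We give a counterexample, and prove that bound on its whole stated range once ties are broken by an arbitrarily small perturbation. All the other bounds hold for the unmodified estimator.
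\end{abstract}

\tableofcontents

\section{Introduction}

A probabilistic classifier is useful when its outputs agree with the frequencies of the labels (calibration) and also separate likely outcomes from unlikely ones (sharpness) \cite{murphy}. Uniform-mass binning \cite{zadrozny} trades the second property for the first. It sorts the scores of a sample, cuts them into $B$ groups of nearly equal size, and reports the mean label of each group. Sun, Song and Hero \cite{sun} quantified this trade-off in a finite-sample risk bound, which they then transferred to a target distribution under label shift.

The difficulty in the analysis is that one sample both chooses the bins and fills them. One has to show that no bin has a large population mass, and that the average in each random bin is close to its population mean. In \cite{sun}, these two facts are quoted from two earlier papers, which prove them by different methods.

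In this paper, we derive both facts from a single event whose probability is the reciprocal of a binomial coefficient. The resulting proof uses no densities and no covers, and it quotes only textbook tail inequalities.

\subsection{Related work}

\paragraph{Guarantees for histogram binning.}
The closest work is \cite{sun}, whose proof is the only one of its risk bound that we know. Its first ingredient is due to Kumar, Liang and Ma \cite[Lemma 4.3]{kumar}, who show that all bin masses lie in $[1/(2B),2/B]$ by comparing the bins with a cover of $10B$ intervals. Its second is due to Gupta and Ramdas \cite[Lemmas 1--2, Theorem 3, Corollary 1]{gupta}, who identify the conditional density of the scores between two order statistics. From \cite{gupta} we retain the conditional use of Hoeffding's inequality, the separate treatment of the boundary point, and the idea of perturbing bin values to make them distinct. From \cite{kumar,sun} we retain the idea of summing the oscillations of a monotone function over the bins. Futami and Fujisawa \cite{futami} later analyzed UMB with an exponential moment bound over all bins at once; their results concern the $L^1$ calibration error rather than the squared risks considered here.

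\paragraph{Order statistics and exchangeability.}
The two conclusions of our only lemma are known. The first is the conditional independence used in \cite{gupta}. The second gives the moments of the Beta law of the mass between two order statistics \cite{wilks,tukey}. Computing such moments by observing that a distinguished set of indices is uniformly distributed is a device used by Campi and Garatti \cite{campi} in scenario optimization. Our point is that one use of this device gives both conclusions, and that a single moment suffices for the risk bound.

\paragraph{Label shift.}
The correction of probabilities for a change in class proportions is classical \cite{saerens}. Splitting the target error into a source error and a weight estimation error follows \cite{podkopaev,sun}.

\subsection{Contributions}

Firstly, we give a self-contained proof of the UMB risk bound \cite[Theorem 1]{sun} from one elementary lemma (Theorem~\ref{thm:umb}).

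Secondly, we show that the sharpness inequality in that theorem cannot be proved exactly as printed, since it fails when many bins share a value (Proposition~\ref{prop:ties}). Theorem~\ref{thm:umb} establishes it whenever ties are absent or broken, and also in the presence of ties if $B$ is not too large.

Lastly, we prove the label shift bound \cite[Theorem 2]{sun} in full, for the unmodified estimator and with a better dependence on the class weights (Theorem~\ref{thm:shift}).

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and recalls the risks. Sections~\ref{sec:umb} and~\ref{sec:shift} state the guarantees without and with label shift, and Section~\ref{sec:discussion} comments on the argument. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $(X,Y)\sim P$ with $Y\in\{0,1\}$, let $f$ be a measurable classifier with values in $[0,1]$, and call $Z=f(X)$ the score. Its law is $P_Z$ and its distribution function is $F_Z$. For an interval $I$, put
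\[
\pi(I)=P[Z\in I],\qquad \mu(I)=\E[Y\mid Z\in I].
\]
These quantities, and all risks below, refer to a fresh pair $(Z,Y)$ with the data held fixed. We write $\Pr$ for probability over the data, $[n]=\{1,\dots,n\}$, and $\log$ for the natural logarithm. The order statistics of $Z_1,\dots,Z_n$ are $Z_{(1)}\le\dots\le Z_{(n)}$, with the conventions $Z_{(0)}=0$ and $Z_{(n+1)}=1$.

For $T\sim\mathrm{Binomial}(k,p)$, we use Hoeffding's inequality \cite{hoeffding} and the multiplicative Chernoff bound \cite[Chapter 4]{mitzenmacher}:
\begin{align}
\Pr\big[\,|T/k-p|>t\,\big]&\le 2e^{-2kt^2}, && t>0,\label{eq:hoeffding}\\
\Pr\big[\,|T/k-p|>\tau p\,\big]&\le 2e^{-kp\tau^2/3}, && 0<\tau<1.\label{eq:chernoff}
\end{align}

\subsection{Calibration and sharpness risks}
The optimal recalibration function is $h^*(z)=\E[Y\mid Z=z]$.

\begin{definition}[Risks; \cite{sun}]
The calibration, sharpness and recalibration risks of $h:[0,1]\to[0,1]$ are
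\begin{gather*}
\Rcal(h)=\E\big[(h(Z)-\E[Y\mid h(Z)])^2\big],\qquad
\Rsha(h)=\E\big[(\E[Y\mid h(Z)]-h^*(Z))^2\big],\\
R(h)=\E\big[(h(Z)-h^*(Z))^2\big].
\end{gather*}
\end{definition}

Since $\E[Y\mid h(Z)]=\E[h^*(Z)\mid h(Z)]$ is the orthogonal projection of $h^*(Z)$ onto the functions of $h(Z)$, Pythagoras' theorem gives
\begin{equation}\label{eq:pythagoras}
R(h)=\Rcal(h)+\Rsha(h).
\end{equation}

\section{Risk of uniform-mass binning}\label{sec:umb}

\subsection{Algorithm and assumptions}

We work under the following assumptions.
\begin{enumerate}[label=\texttt{(A\arabic*)},leftmargin=3em]
\item\label{A1} $F_Z$ is continuous.
\item\label{A2} $h^*$ is non-decreasing on $\supp P_Z$.
\item\label{A3} For some $K>0$, we have $h^*(z_2)-h^*(z_1)\le K\,(F_Z(z_2)-F_Z(z_1))$ for all $z_1\le z_2$ in $\supp P_Z$.
\end{enumerate}
Each is implied by its counterpart in \cite{sun}, where $F_Z$ is taken to be absolutely continuous.

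\paragraph{Algorithm.}
Let $(Z_i,Y_i)$, $i\in[n]$, be independent and identically distributed (IID) copies of $(Z,Y)$.
\begin{enumerate}[leftmargin=3em]
\item Set $u_b=Z_{(\lfloor nb/B\rfloor)}$ for $0\le b<B$ and $u_B=1$. The bins are $I_1=[u_0,u_1]$ and $I_b=(u_{b-1},u_b]$ for $2\le b\le B$.
\item Let $\hat\mu_b$ be the average of the $Y_i$ with $Z_i\in I_b$, and let $\hh$ equal $\hat\mu_b$ on $I_b$.
\end{enumerate}

\begin{definition}[Tie-free version]
A function $\htie:[0,1]\to[0,1]$ is a tie-free version of $\hh$ if it is constant on each bin, its $B$ values are distinct, and $\sup_z|\htie(z)-\hh(z)|\le n^{-2}$.
\end{definition}

Such versions exist arbitrarily close to $\hh$. When the $\hat\mu_b$ are distinct, $\hh$ itself is one.

\subsection{Theoretical guarantees}

Write
\begin{equation}\label{eq:eps}
m=\lfloor n/B\rfloor,\qquad
\varepsilon_\delta=\sqrt{\frac{\log(4B/\delta)}{2(m-1)}}+\frac1m,\qquad
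s=\begin{cases}1/B&\text{in general},\\ \min\{1/B,\ 4K^2/B^2\}&\text{if \ref{A3} is assumed}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:umb}
Assume \ref{A1} and \ref{A2}, let $\delta\in(0,1)$, and let $n\ge5B\log(2B/\delta)$. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=3em]
\item $\Rcal(\hh)\le\varepsilon_\delta^2$ and $R(\hh)\le\varepsilon_\delta^2+s$.
\item Every tie-free version $\htie$ of $\hh$ satisfies $\Rcal(\htie)\le\varepsilon_\delta^2$ and $\Rsha(\htie)\le s$.
\item If also $n\ge(4B/s)\log(4B/\delta)$, then $\Rsha(\hh)\le2s$, whether or not there are ties.
\end{enumerate}
\end{theorem}

\paragraph{Comparison with the statement in \cite{sun}.}
Theorem 1 of \cite{sun} asserts $\Rcal(\hh)\le\varepsilon_\delta^2$ and $\Rsha(\hh)\le2s$ for $n\ge cB\log(2B/\delta)$, and its appendix offers $c=2420$. The proof there treats $\E[Y\mid\hh(Z)]$ as the mean of $Y$ on the bin containing $Z$. This is justified when the $\hat\mu_b$ are distinct, and part (b) then gives the assertion with better constants. However, conditioning on $\hh(Z)$ merges bins with equal values. The next proposition, proved in Appendix~\ref{app:ties}, shows that no other proof can avoid this problem.

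\begin{proposition}[Ties can destroy sharpness]\label{prop:ties}
Let $Z$ be uniform on $[0,1]$ and $h^*(z)=z$, so that \ref{A1}--\ref{A3} hold with $K=1$. If $n=mB$, then almost surely
\[
\Rsha(\hh)\ge\frac1{32(m+1)^2}.
\]
Consequently, for every $c>0$ and $\delta\in(0,1)$, there are $B$ and $n\ge cB\log(2B/\delta)$ for which $\Rsha(\hh)>\max\{2/B,8/B^2\}$ almost surely.
\end{proposition}

\begin{remark}[Number of bins]
Ties do not affect the recommendation in \cite{sun} to use about $n^{1/3}$ bins. Assume \ref{A3} and fix $K$ and $\delta$. The condition in (c) then allows $B$ of order $(n/\log n)^{1/3}$, for which (a) gives $R(\hh)=O((\log n/n)^{2/3})$.
\end{remark}

\paragraph{Proof sketch of Theorem~\ref{thm:umb}.}
Suppose that a bin has $k$ sample points in its interior. By symmetry, we may condition on these being the last $k$ points. The bin is then a gap between the first $n-k$ points, and the last $k$ are independent draws conditioned to land in it. Hence their labels obey Hoeffding's inequality. Moreover, the $j$th moment of the bin's mass is the chance that $j$ further points land in the same gap, which is a ratio of two binomial coefficients (Lemma~\ref{lem:gap}). Markov's inequality now bounds every mass by $4/B$. This crude one-sided bound suffices, because a variable with range $\Delta$ has variance at most $\Delta^2/4$. Appendix~\ref{app:umb} contains the full proof.

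\section{Risk under label shift}\label{sec:shift}

\subsection{Problem formulation}
Let $P$ and $Q$ be the source and target laws of $(X,Y)$, with class probabilities $p_k=P[Y=k]$ and $q_k=Q[Y=k]$. Label shift means the following.
\begin{enumerate}[label=\texttt{(B\arabic*)},leftmargin=3em]
\item\label{B1} The conditional law of $X$ given $Y$ is the same under $P$ and $Q$.
\item\label{B2} The numbers $p_0,p_1,q_0,q_1$ are positive.
\end{enumerate}
Let $w_k=q_k/p_k$. The subscripts $\min$ and $\max$ denote extremes over $k\in\{0,1\}$, and $R_P,R_Q$ denote the recalibration risks under the two laws.

\subsection{Guarantees for two-stage recalibration}

\paragraph{Method.}
The estimator of \cite{sun} uses IID samples of sizes $n_P$ from $P$ and $n_Q$ from $Q$, with empirical class frequencies $\hat p_k$ and $\hat q_k$. It is $\hg\circ\hh$, where $\hh$ is the UMB estimator on the source sample and
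\[
\hg(x)=\frac{\hat w_1x}{\hat w_1x+\hat w_0(1-x)},\qquad \hat w_k=\frac{\hat q_k}{\hat p_k}.
\]
The map $\hg$ is well defined on all of $[0,1]$ exactly when both classes occur in both samples.

\paragraph{Theory.}
Let $\rho_k=\hat w_k/w_k$, $\kappa=w_{\max}^2/w_{\min}$ and $M=\min\{p_{\min}n_P,\ q_{\min}n_Q\}$. We use \eqref{eq:eps} with $n=n_P$.

\begin{theorem}\label{thm:shift}
Assume \ref{B1} and \ref{B2}. Whenever $\hg$ and $\hh$ are well defined,
\begin{equation}\label{eq:shift1}
R_Q(\hg\circ\hh)\le2\left\{\Big(\frac{\rho_0-\rho_1}{\rho_0+\rho_1}\Big)^2+\kappa\,R_P(\hh)\right\}.
\end{equation}
Assume in addition that $P$ satisfies \ref{A1} and \ref{A2}, and let $\delta\in(0,1)$, $n_P\ge5B\log(4B/\delta)$ and $M>3\log(8/\delta)$. Then with probability at least $1-\delta$, the estimator is well defined and
\begin{equation}\label{eq:shift2}
R_Q(\hg\circ\hh)\le2\kappa\,\big(\varepsilon_{\delta/2}^2+s\big)+\frac{24\log(8/\delta)}{M}.
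\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:shift}.

\begin{remark}
Theorem~\ref{thm:shift} implies \cite[Theorem 2]{sun}. That result has $w_{\max}^3/w_{\min}^2$ in place of $\kappa$, $8K^2/B^2$ in place of $s$, and $54\log(16/\delta)$ in place of $24\log(8/\delta)$, each at least as large as ours. Its hypotheses include $p_{\min}n_P\ge27B\log(4B/\delta)$ and $q_{\min}n_Q\ge27\log(16/\delta)$, which imply our sample-size conditions. (We read $q_{\min}$ there as $\min_kq_k$, as its proof does.)
\end{remark}

\section{Discussion}\label{sec:discussion}

The balance of the bins and the accuracy of their averages are two consequences of the same symmetry. Treating them together removes the cover, the lower bound on the bin masses and the conditional densities from the analysis. The probabilistic part of the proof uses only \ref{A1}. The shape of $h^*$ enters through the single estimate \eqref{eq:V}, which is the only place to change for other regularity classes.

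One question remains open here. Theorem~\ref{thm:umb}(c) gives a range of $B$ in which ties are harmless, and Proposition~\ref{prop:ties} gives one in which they are not. We have not located the boundary between the two.

\appendix

\section{Proof of Theorem~\ref{thm:umb}}\label{app:umb}

By \ref{A1}, the scores are almost surely distinct and lie in $(0,1)$. We ignore the exceptional null set.

\subsection{Leaving one bin out}

\begin{lemma}\label{lem:gap}
Assume \ref{A1}, and fix integers $r\ge0$ and $k\ge1$ with $r+k\le n$. Let $J=(Z_{(r)},Z_{(r+k+1)})$, and let $T$ be the sum of the labels of the $k$ sample points in $J$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=3em]
\item $\pi(J)>0$ almost surely, and given $J$ we have $T\sim\mathrm{Binomial}(k,\mu(J))$;
\item $\displaystyle\E[\pi(J)^j]=\prod_{i=1}^j\frac{k+i}{n+i}$ for every integer $j\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
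Extend the sample to an infinite IID sequence, and let $N=n-k$. The first $N$ scores cut $(0,1)$ into $N+1$ open gaps. Let $G$ be the gap with exactly $r$ of these scores to its left, and define
\[
A_\ell=\{Z_{N+1},\dots,Z_{N+\ell}\in G\}.
\]
This event says that, among the first $N+\ell$ scores, the ranks $r+1,\dots,r+\ell$ belong to the last $\ell$ indices. All sets of $\ell$ indices are equally likely to hold these ranks, so
\[
\Pr[A_\ell]=\binom{N+\ell}{\ell}^{-1}.
\]
Permuting the first $n$ pairs leaves $(J,T)$ unchanged. Its conditional law is therefore the same whichever $k$ indices hold the ranks $r+1,\dots,r+k$, and we may condition on $A_k$ without changing that law. On $A_k$ we have $J=G$ and $T=Y_{N+1}+\dots+Y_n$.

The gap $G$ is independent of the pairs after the $N$th. Thus $\pi(G)>0$ almost surely on $A_k$, and given $G$ and $A_k$, the pairs $N+1,\dots,n$ are IID with the law of $(Z,Y)$ given $Z\in G$. This proves (i). Under the same conditioning, the next $j$ scores all fall in $G$ with probability $\pi(G)^j$. Hence
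\[
\E[\pi(J)^j]=\Pr[A_{k+j}\mid A_k]=\binom nk\Big/\binom{n+j}{k+j}=\prod_{i=1}^j\frac{k+i}{n+i}.\qedhere
\]
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:umb}}

\begin{proof}
Write $\pi_b=\pi(I_b)$, $\mu_b=\mu(I_b)$ and $t=\varepsilon_\delta-1/m$. Put $L=\log_2(2B/\delta)>1$. The hypothesis gives $n/B\ge3L$, so $m-1>3L-2>L$, and in particular $m\ge3$. Also $t^2\ge\frac1{2(m-1)}\ge\frac1{m^2}$.

\medskip\noindent\textbf{Step 1. Two tail bounds for each bin.}
The bin $I_b$ contains $n_b\in\{m,m+1\}$ sample points. Its interior contains $k_b$ of them, where $k_b=n_b-1$ for $b<B$ and $k_B=n_B$. Let $T_b$ be the sum of these $k_b$ labels. Lemma~\ref{lem:gap} applies to the interior of $I_b$, and the endpoints have no population mass. Since $k_b\ge m-1$, part (i) and \eqref{eq:hoeffding} give
\[
\Pr\big[\,|T_b/k_b-\mu_b|>t\,\big]\le2e^{-2(m-1)t^2}=\frac{\delta}{2B}.
\]
In part (ii), take $j=m-1$. Each factor is at most $2m/n\le2/B$, so Markov's inequality gives
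\[
\Pr[\pi_b>4/B]\le2^{-(m-1)}\le\frac{\delta}{2B}.
\]
With probability at least $1-\delta$, none of these $2B$ events occurs. Fix such a sample. For $b<B$, restoring the boundary point yields
\[
|\hat\mu_b-\mu_b|\le\frac{(n_b-1)t+1}{n_b}\le\varepsilon_\delta-\frac t{n_b}\le\varepsilon_\delta-n^{-2},
\]
while $|\hat\mu_B-\mu_B|\le t\le\varepsilon_\delta-n^{-2}$. Let $\bar h$ equal $\mu_b$ on $I_b$. We have shown that $|h-\bar h|\le\varepsilon_\delta$ everywhere when $h$ is $\hh$ or any tie-free version of it.

\medskip\noindent\textbf{Step 2. The variance within the bins.}
Let $\Delta_b$ be the supremum minus the infimum of $h^*$ on $I_b\cap\supp P_Z$. A variable confined to an interval of length $\Delta$ is within $\Delta/2$ of the midpoint, so its variance is at most $\Delta^2/4$ (Popoviciu's inequality). Therefore
\begin{equation}\label{eq:V}
R(\bar h)=\sum_{b=1}^B\pi_b\Var\big(h^*(Z)\mid Z\in I_b\big)\le\frac14\sum_{b=1}^B\pi_b\Delta_b^2\le s.
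\end{equation}
For the last inequality, \ref{A2} gives $\sum_b\Delta_b^2\le\sum_b\Delta_b\le1$, which with $\pi_b\le4/B$ yields the bound $1/B$. Under \ref{A3} we also have $\Delta_b\le K\pi_b\le4K/B$, which with $\sum_b\pi_b=1$ yields $4K^2/B^2$.

\medskip\noindent\textbf{Step 3. The risks.}
Let $h$ be $\hh$ or a tie-free version. It is constant on each bin, and both $Y$ and $h^*(Z)$ have conditional mean $\bar h(Z)$ given the bin of $Z$. Hence
\begin{align*}
\big|h(Z)-\E[Y\mid h(Z)]\big|&=\big|\E[h(Z)-\bar h(Z)\mid h(Z)]\big|\le\varepsilon_\delta,\\
R(h)&=\E\big[(h(Z)-\bar h(Z))^2\big]+R(\bar h)\le\varepsilon_\delta^2+s.
\end{align*}
If $h$ is tie-free, then $h(Z)$ determines the bin, so $\E[Y\mid h(Z)]=\bar h(Z)$ and $\Rsha(h)=R(\bar h)\le s$. This proves (a) and (b).

For (c), note that $m-1\ge(m+1)/2\ge n/(2B)$. Thus $\varepsilon_\delta^2\le4t^2\le(4B/n)\log(4B/\delta)\le s$, and \eqref{eq:pythagoras} gives $\Rsha(\hh)\le R(\hh)\le2s$.
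\end{proof}

\section{Proof of Proposition~\ref{prop:ties}}\label{app:ties}

\begin{proof}
Almost surely every bin contains exactly $m$ points, so $\hh$ takes values in $\{0,1/m,\dots,1\}$. Thus $W=\E[Y\mid\hh(Z)]$ takes at most $m+1$ values. The points within distance $\frac1{4(m+1)}$ of one of these values form a set of length at most $1/2$. Since $Z$ is uniform,
\[
\Rsha(\hh)=\E[(W-Z)^2]\ge\frac12\cdot\frac1{16(m+1)^2}.
\]
Now take $m=\lceil c\log(2B/\delta)\rceil$ and $n=mB$. As $B\to\infty$, this lower bound has order $1/\log^2B$, so it eventually exceeds both $2/B$ and $8/B^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:shift}}\label{app:shift}

\begin{proof}
For $x\in[0,1]$, let $D(x)=w_1x+w_0(1-x)\ge w_{\min}$ and $g(x)=w_1x/D(x)$. Here $h^*$ is the optimal recalibration function under $P$.

\medskip\noindent\textbf{Step 1. The true weights.}
By \ref{B1} and \ref{B2}, $dQ/dP=w_Y$. Conditioning on $Z$ gives $dQ_Z/dP_Z=D\circ h^*$ and $\E_Q[Y\mid Z]=g(h^*(Z))$. For $x,y\in[0,1]$,
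\[
g(x)-g(y)=\frac{w_0w_1(x-y)}{D(x)D(y)},
\qquad\text{so}\qquad
D(y)\big(g(x)-g(y)\big)^2\le\frac{(w_0w_1)^2}{w_{\min}^3}(x-y)^2=\kappa(x-y)^2.
\]
Substituting $x=\hh(Z)$ and $y=h^*(Z)$ and integrating under $P$ yields $R_Q(g\circ\hh)\le\kappa R_P(\hh)$.

\medskip\noindent\textbf{Step 2. The estimated weights.}
With $v=g(x)$, we have $\hg(x)=\rho_1v/(\rho_1v+\rho_0(1-v))$. This denominator is positive and at least $(\rho_0+\rho_1)v(1-v)$, so
\[
|\hg(x)-g(x)|=\frac{|\rho_0-\rho_1|\,v(1-v)}{\rho_1v+\rho_0(1-v)}\le\frac{|\rho_0-\rho_1|}{\rho_0+\rho_1}.
\]
Together with Step 1 and $(a+b)^2\le2a^2+2b^2$, this proves \eqref{eq:shift1}.

\medskip\noindent\textbf{Step 3. Concentration.}
Let $\tau=\sqrt{3\log(8/\delta)/M}<1$. In each sample, apply \eqref{eq:chernoff} to the class of smaller probability; the frequency of the other class has the same absolute error. With probability at least $1-\delta/2$, all four ratios $\hat p_k/p_k$ and $\hat q_k/q_k$ then lie in $[1-\tau,1+\tau]$. On this event $\hg$ is well defined and $\frac{1-\tau}{1+\tau}\le\rho_k\le\frac{1+\tau}{1-\tau}$ for both $k$, whence
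\[
\frac{|\rho_0-\rho_1|}{\rho_0+\rho_1}\le\frac{(1+\tau)^2-(1-\tau)^2}{(1+\tau)^2+(1-\tau)^2}\le2\tau.
\]
By Theorem~\ref{thm:umb}(a), $R_P(\hh)\le\varepsilon_{\delta/2}^2+s$ with probability at least $1-\delta/2$. A union bound and \eqref{eq:shift1} give \eqref{eq:shift2}.
\end{proof}

\end{document}
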